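# Subcubic exact solution of three-term Sylvester equations with a low-rank commutator and bounded geometric multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Sylvester equation $AX+XB^T+NXM^T=C$ with $n\times n$ coefficients, where the commutator $AN-NA$ has bounded rank. Suppose that the equation is uniquely solvable and that the eigenvalues of $A$ and $B$ have bounded geometric multiplicity. We prove that, over any infinite field, a Las Vegas algorithm computes the exact solution in $\tilde O(n^{\omega+1/2})$ field operations, where $\omega$ is the exponent of matrix multiplication. With fast multiplication this is $O(n^{2.872})$, whereas displacement rank methods lead to the exponent $\omega+1$. The matrices $M$ and $C$ may be unstructured, no relation between $B$ and $M$ is required, and the Sylvester part need not be dominant. For real data the multiplicity assumption can be dropped if an arbitrarily small backward error is allowed, and the operation count does not depend on that error. The proof represents the inverse operator by polynomial matrices of size $O(n)$ and degree $O(\sqrt n)$. All results concern exact arithmetic.

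**Mathematics Subject Classification** 15A24 · 65F05 · 68W30

## 1 Introduction

Let $\mathbb F$ be an infinite field and let $A,B,N,M,C\in\mathbb F^{n\times n}$, with $n\ge2$. This paper is about the cost of finding the matrix $X$ that satisfies the *generalized Sylvester equation*

$$AX+XB^T+NXM^T=C. \tag{1}$$

The equation is assumed throughout to have exactly one solution.

Write $[A,N]:=AN-NA$, and let $\operatorname{gm}(A)$ be the largest geometric multiplicity of an eigenvalue of $A$ over the algebraic closure of $\mathbb F$. We consider coefficients for which

$$\operatorname{rank}[A,N]\le s,\qquad \operatorname{gm}(A)\le g,\qquad \operatorname{gm}(B)\le g, \tag{2}$$

with $s,g\ll n$. The multiplicity conditions hold with $g=1$ for matrices with simple eigenvalues and for unreduced tridiagonal or Hessenberg matrices.

Low-rank commutation was introduced into the study of matrix equations by Jarlebring, Mele, Palitta and Ringh [7]. They assume it for both $[A,N]$ and $[B,M]$, allow several terms $N_iXM_i^T$, and use it to select projection spaces when $C$ has low rank. Their analysis, and their solver for dense problems, use a Neumann series that requires the Sylvester part to dominate. This leaves open whether low-rank commutation lowers the cost of a direct solution, and in particular whether the $O(n^3)$ cost of the Bartels–Stewart algorithm [2] for two terms is attainable with three. We show that one low-rank commutator is enough to get below that cost.

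**Theorem 1.1 (Exact solution).** *If (1) is uniquely solvable and (2) holds, then a Las Vegas algorithm computes its solution with an expected number of*

$$\big((s+g)\log n\big)^{O(1)}\,n^{\omega+1/2}$$

*operations in $\mathbb F$.*

Here $\omega\in(2,3]$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. For bounded $s$ and $g$, the bound $\omega<2.3714$ of [1] gives the cost $O(n^{2.872})$. The preprint [17] would lower this to $n^{2.75+o(1)}$ over $\mathbb C$. With classical multiplication the exponent is $3.5$.

For real data, the commutator condition alone suffices for approximate solution.

**Theorem 1.2 (Arbitrary multiplicities).** *Let $\mathbb F=\mathbb R$, let (1) be uniquely solvable, and let $\operatorname{rank}[A,N]\le s$. Given $\varepsilon>0$, a Las Vegas algorithm computes $A_\varepsilon,B_\varepsilon,X_\varepsilon$ such that*

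$$A_\varepsilon X_\varepsilon+X_\varepsilon B_\varepsilon^T+NX_\varepsilon M^T=C,\qquad \|A_\varepsilon-A\|_F\le\varepsilon,\quad\|B_\varepsilon-B\|_F\le\varepsilon .$$

*It uses an expected number of $((s+1)\log n)^{O(1)}n^{\omega+1/2}$ exact real operations, independently of $\varepsilon$ and of the conditioning of (1).*

Equations of type (1) occur in bilinear and stochastic control and in discretized differential equations; see the survey [20]. Direct methods of cubic cost are known in special cases. If $N$ and $M$ have bounded rank, the Sherman–Morrison–Woodbury formula applies [4, 18]. If each of the pairs $(A,N)$ and $(B,M)$ is simultaneously triangularizable, back substitution applies. By Laffey's theorem [12] this covers two commutators of rank at most one, but that theorem does not extend to rank two. Approximate methods for quasiseparable coefficients and right-hand sides are given in [13].

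In general one can regard (1) as a linear system of order $n^2$. Elimination then costs $O(n^{2\omega})$, and Wiedemann's method [24] costs $O(n^{\omega+2})$. Under (2) the system has displacement rank at most $sn$. The fastest general solvers for order $p$ and displacement rank $\alpha$ use $\tilde O(\alpha^{\omega-1}p)$ operations [3, 10]. Where they apply, for instance when $A$ is a shift matrix and $N$ is Toeplitz, they give $\tilde O(n^{\omega+1})$. This is the best earlier bound for exact solution under (2) that we know of, and no improvement in $\omega$ can make it subcubic.

Our method starts from the transfer function associated with a displacement equation, a classical tool [19, 8]. For (1) this function can have $n$ distinct poles, and its expansion to $n$ terms already has $\Theta(n^3)$ entries. We use the fact that any vector is annihilated by a nonzero polynomial in $A$ and $N$ of degree at most $\sqrt{2n}$. Low-rank commutation allows these polynomials to be corrected so that they cancel all poles of the transfer function. What remains is a polynomial matrix of degree at most $\sqrt{2n}$, which we compute as a basis of an explicitly generated module.

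Two further connections should be credited. The relation $[A,N]=GH$ is the ADHM equation, and the "symbols" of Section 2.3 are an elementary form of the associated monad construction [14]. Bivariate relations of low degree are also used in fast modular composition [16]. No result from these two sources is needed in the proofs.

Section 2 derives the representation of the solution. Section 3 turns it into an algorithm and proves both theorems. Section 4 gives examples, including a subclass with cost $\tilde O(n^\omega)$ that contains the three test problems of [7]. Section 5 concludes.

Our notation is as follows. From now on, $\tilde O$ hides factors polynomial in $s+g$ and $\log n$. For a matrix $Y$ over $\mathbb F(z)$, we denote by $\langle Y\rangle$ the $\mathbb F[z]$-module generated by its columns. Rational functions are expanded at $z=\infty$, and $[\,\cdot\,]_+$ is the polynomial part. A choice of field elements is *generic* if it avoids the zeros of a certain nonzero polynomial of degree $n^{O(1)}$. By the Schwartz–Zippel lemma, sampling from a set of size $n^{O(1)}$ gives a generic choice with probability at least $0.9$. We take $s,g\le n$.

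## 2 Representation of the solution

### 2.1 A normal form

A pair $(A,G)$ is *controllable* if $(G,AG,\dots,A^{n-1}G)$ has rank $n$. A pair $(H,A)$ is *observable* if $(A^T,H^T)$ is controllable. The number $\operatorname{gm}(A)$ equals the number of companion blocks in the Frobenius form of $A$. It is also the least number of columns of a matrix $G$ for which $(A,G)$ is controllable.

We first replace the possibly singular matrix $M$ by the identity. The invariance of the commutator rank in the next proof goes back to Strassen [23].

**Lemma 2.1.** *Using a generic $3\times3$ matrix and $O(n^\omega)$ operations, equation (1) under assumption (2) can be transformed into an equation*

$$N'X-XT_0^T-A'XT_1^T=C'$$

*with the same unique solution, such that $\operatorname{rank}[A',N']\le s$, $\operatorname{gm}(A')\le g$ and $\operatorname{gm}(T_1)\le g$.*

*Proof.* Put $(A_0,A_1,A_2)=(I,A,N)$ and $(B_0,B_1,B_2)=(B,I,M)$, so that (1) reads $\sum_iA_iXB_i^T=C$. For invertible $\Gamma\in\mathbb F^{3\times3}$ define

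$$A_i'=\sum_j\Gamma_{ij}A_j,\qquad B_i'=\sum_j(\Gamma^{-1})_{ji}B_j .$$

Then $\sum_iA_i'\otimes B_i'=\sum_iA_i\otimes B_i$. If $A_0'$ and $B_2'$ are invertible, the stated form is obtained with

$$A'=A_0'^{-1}A_1',\quad N'=A_0'^{-1}A_2',\quad T_i=-B_2'^{-1}B_i',\quad C'=A_0'^{-1}CB_2'^{-T}.$$

At $\Gamma=I$ the matrix $A_0'$ is invertible and $(A',Z)$ is controllable for some $Z$ with $g$ columns. Hence $\det A_0'$ and one maximal minor of the Krylov matrix of $(\operatorname{adj}(A_0')A_1',Z)$ are nonzero polynomials in $\Gamma$, of degree $O(n^3)$. So, generically, $A_0'$ is invertible and $\operatorname{gm}(A')\le g$. The same argument applies to $B_2'$ and $T_1$, after clearing the denominator $\det\Gamma$. There one starts from the permutation for which $B_2'=I$ and $B_1'=B$.

For the commutator, consider

$$\mathcal S(A_0,A_1,A_2)=\begin{pmatrix}0&A_2&-A_1\\-A_2&0&A_0\\A_1&-A_0&0\end{pmatrix}.$$

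Its $(i,j)$ block is $\sum_k\epsilon_{ijk}A_k$, where $\epsilon$ is the alternating symbol. Therefore

$$(\Gamma^T\otimes I)\,\mathcal S(A_0',A_1',A_2')\,(\Gamma\otimes I)=\det\Gamma\cdot\mathcal S(A_0,A_1,A_2).$$

Multiplication by $I_3\otimes A_0'^{-1}$ also preserves rank, so $\mathcal S(I,A',N')$ and $\mathcal S(I,A,N)$ have equal rank. The Schur complement of the trailing $2n\times2n$ block shows that $\operatorname{rank}\mathcal S(I,A,N)=2n+\operatorname{rank}[A,N]$, and likewise for $A',N'$. ∎

We drop the primes and stack the rows of $X$ and $C$ into vectors $x$ and $c$. The equation becomes

$$Kx=c,\qquad K:=N\otimes I-I\otimes T_0-A\otimes T_1. \tag{3}$$

Write $[A,N]=U\tilde U^T$, with $s$ columns in each factor. Choose $G'\in\mathbb F^{n\times g}$ and $H'\in\mathbb F^{g\times n}$ with $(A,G')$ controllable and $(H',A)$ observable. Set $\sigma:=s+2g$ and define the $n\times\sigma$ matrices $G:=(U,G',0)$ and $H^T:=(\tilde U,0,H'^T)$. Then

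$$[A,N]=GH,\qquad (A,G)\text{ is controllable},\qquad (H,A)\text{ is observable}. \tag{4}$$

Let $R=R(z):=(zI-A)^{-1}$ and $T(z):=T_0+zT_1$. For a matrix $F=\sum_jF_j(z)y^j$ over $\mathbb F(z)[y]$, boldface denotes the substitution

$$\mathbf F(z):=\sum_jF_j(z)\otimes T(z)^j .$$

This substitution respects sums and products. For matrices that do not involve $y$ it gives $\mathbf A=A\otimes I$, $\mathbf R=R\otimes I$, and so on. From (3) and (4) we obtain

$$\mathbf AK-K\mathbf A=\mathbf{GH},\qquad \mathbf{RGHR}=\mathbf RK-K\mathbf R,\qquad RGHR=RN-NR. \tag{5}$$

### 2.2 Representation by a transfer function

Define the rational matrix of order $\sigma n$

$$\Psi(z):=I-\mathbf H\mathbf R(z)K^{-1}\mathbf G .$$

For a polynomial vector $a=\sum_ja_jz^j\in\mathbb F[z]^{\sigma n}$ put $\iota(a):=\sum_j\mathbf A^j\mathbf Ga_j$. The map $\iota$ is onto, by controllability. Since $zI-\mathbf A$ divides $z^jI-\mathbf A^j$,

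$$\mathbf R\,(\mathbf Ga-\iota(a))\ \text{ is a polynomial.} \tag{6}$$

The following identities are standard for displacement equations [19, 8]. They show that $\Psi$ determines $K^{-1}$.

**Lemma 2.2.** *We have $\Psi^{-1}=I+\mathbf HK^{-1}\mathbf{RG}$ and*

$$\Psi(z)\Psi(w)^{-1}=I+(z-w)\,\mathbf H\mathbf R(z)K^{-1}\mathbf R(w)\mathbf G. \tag{7}$$

*For all $a,b$ of matching sizes,*

$$\Psi^{-1}(a+\mathbf{HR}b)=a+\mathbf HK^{-1}\mathbf R(\mathbf Ga+Kb), \tag{8}$$

$$(a-b\,\mathbf{RG})\Psi=a-(a\mathbf H+bK)\mathbf RK^{-1}\mathbf G. \tag{9}$$

*If $a$ is a polynomial vector and $Kx=\iota(a)$, then*

$$\mathbf{HR}x=a-\Psi\,[\Psi^{-1}a]_+ . \tag{10}$$

*Proof.* The product $\Psi(z)\big(I+\mathbf HK^{-1}\mathbf R(w)\mathbf G\big)$ equals

$$I+\mathbf{HR}(z)\big[(zI-\mathbf A)K^{-1}-K^{-1}(wI-\mathbf A)-K^{-1}\mathbf{GH}K^{-1}\big]\mathbf R(w)\mathbf G .$$

By (5) the bracket is $(z-w)K^{-1}$. Setting $w=z$ gives the formula for the inverse, and (7) follows.

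The second identity in (5) gives $\Psi^{-1}\mathbf{HR}=\mathbf HK^{-1}\mathbf RK$ and $\mathbf{RG}\Psi=K\mathbf RK^{-1}\mathbf G$. These imply (8) and (9).

Finally, $\Psi^{-1}(a-\mathbf{HR}x)$ is a polynomial by (8) and (6). Since $\Psi^{-1}\mathbf{HR}x$ vanishes at infinity, this polynomial is $[\Psi^{-1}a]_+$. This proves (10). ∎

### 2.3 A polynomial factor of low degree

The definition of $\Psi$ involves $K^{-1}$. We now construct, from $A$ and $N$ alone, functions that have the pole structure of $\Psi$ after the substitution $y\mapsto T(z)$.

A *right symbol* is a matrix $F=p+HRu$, and a *left symbol* is a matrix $\tilde F=q-vRG$, where $p,u,q,v$ are matrices over $\mathbb F[z,y]$ such that

$$Gp+(N-yI)u=(zI-A)u',\qquad qH+v(N-yI)=v'(zI-A) \tag{11}$$

for some matrices $u',v'$ over $\mathbb F[z,y]$.

**Lemma 2.3.** *If $F$ is a right symbol and $\tilde F$ is a left symbol, then $\Psi^{-1}\mathbf F$ and $\tilde{\mathbf F}\Psi$ are polynomial in $z$, and $\tilde FF$ is polynomial in $z$ and $y$.*

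*Proof.* We have $K=N\otimes I-I\otimes T(z)+(zI-A)\otimes T_1$. Substitution in (11) therefore gives

$$\mathbf{Gp}+K\mathbf u=(zI-\mathbf A)\big(\mathbf u'+(I\otimes T_1)\mathbf u\big),\qquad 
\mathbf{qH}+\mathbf vK=\big(\mathbf v'+\mathbf v(I\otimes T_1)\big)(zI-\mathbf A).$$

The first two claims now follow from (8) and (9). For the third, use $RGHR=R(N-yI)-(N-yI)R$ to obtain

$$\tilde FF=qp+\big(qH+v(N-yI)\big)Ru-vR\big(Gp+(N-yI)u\big)=qp+v'u-vu'. \qquad ∎$$

We need two kinds of symbols. The first kind has high degree and generates the whole module $\langle\Psi\rangle$.

Let $Q\in\mathbb F[z]^{\sigma\times\sigma}$ be the upper block of a kernel basis of $(G,\ A-zI)$. Its columns generate the module of all $a\in\mathbb F[z]^\sigma$ with $\sum_jA^jGa_j=0$, so $\ker\iota=\langle\mathbf Q\rangle$. A minimal kernel basis gives $\deg Q\le n$. By controllability there is also a $\sigma\times\sigma$ matrix $S(z)=\sum_{j<n}S_jz^j$ with $\sum_jA^jGS_j=-NG$. Define

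$$E:=(E_1,\ Q),\qquad E_1:=yI+S+HRG . \tag{12}$$

Both blocks are right symbols, with $(p,u)=(yI+S,\,G)$ and $(p,u)=(Q,0)$ respectively.

**Lemma 2.4.** $\langle\mathbf E\rangle=\langle\Psi\rangle$.

*Proof.* Lemma 2.3 gives $\langle\mathbf E\rangle\subseteq\langle\Psi\rangle$. Conversely, let $w$ be a constant vector, and choose a polynomial vector $a$ with $\iota(a)=-K^{-1}\mathbf Gw$. Then

$$b:=\Psi w-\mathbf E_1a=w-(I_\sigma\otimes T(z)+\mathbf S)a-\mathbf{HR}(\mathbf Ga-\iota(a))$$

is a polynomial by (6). By Lemma 2.3, $\Psi^{-1}b$ is a polynomial as well. Applying (10) to $b$ gives $\mathbf{HR}K^{-1}\iota(b)=0$, and observability yields $\iota(b)=0$. Hence $b\in\langle\mathbf Q\rangle$ and $\Psi w\in\langle\mathbf E\rangle$. ∎

The second kind has low degree. Call an integer $d\ge1$ *admissible* if there are $\sigma\times\sigma$ diagonal matrices

$$p=\sum_{i,j}p_{ij}z^iy^j,\qquad q=\sum_{i,j}q_{ij}z^iy^j,$$

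whose diagonal entries all have total degree exactly $d$, such that

$$\sum_{i,j}A^iN^jGp_{ij}=0,\qquad \sum_{i,j}q_{ij}HN^jA^i=0. \tag{13}$$

**Observation 2.5.** *The integer $d=\lfloor\sqrt{2n}\rfloor$ is admissible.* Indeed, (13) imposes $n$ linear conditions on the $(d+1)(d+2)/2>n$ coefficients of each diagonal entry. So each entry can be chosen nonzero. Multiplying it by a power of $z$ preserves (13) and makes its degree exactly $d$.

Fix an admissible $d\le\sqrt{2n}$. With $D_j:=\sum_{l<j}y^{j-1-l}N^l$, define

$$F:=p+HR\sum_{i,j}z^iD_jGp_{ij},\qquad \tilde F:=q-\sum_{i,j}z^iq_{ij}HD_j\,RG. \tag{14}$$

These are a right and a left symbol. To see this, note that $(N-yI)D_j=N^j-y^jI$. By (13), the left-hand sides in (11) then equal

$$\sum_{i,j}(z^iI-A^i)N^jGp_{ij}\qquad\text{and}\qquad\sum_{i,j}q_{ij}HN^j(z^iI-A^i),$$

which have the required factor $zI-A$. By Lemma 2.3,

$$\Delta:=\tilde FF,\qquad \delta:=\det\Delta,\qquad P:=\tilde FE \tag{15}$$

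are polynomial in $z$ and $y$.

Let $p^\circ$ and $q^\circ$ be the homogeneous parts of degree $d$ of $p$ and $q$, and put

$$h:=2\sigma d,\qquad \varphi(y):=\det\big(q^\circ(1,y)\,p^\circ(1,y)\big).$$

The polynomial $\varphi$ is nonzero and has degree at most $h$. Also $\deg_zP\le n+d\le3n$ and $\deg_yP\le d+1\le h$. None of $F,\tilde F,\Delta,\delta,P,\varphi$ depends on $T_0$ or $T_1$.

**Theorem 2.6 (Low-degree representation).** *Assume that $\varphi(T_1)$ is invertible, and let $\Omega:=\tilde{\mathbf F}\Psi$. Then $\Omega$, $\boldsymbol\Delta$ and $\boldsymbol\delta$ are polynomial matrices of degrees $d$, $2d$ and $h$, with invertible leading coefficients. The leading coefficient of $\Omega$ is the block diagonal matrix $q^\circ(1,T_1)$. Moreover,*

$$\Psi=\mathbf F\boldsymbol\Delta^{-1}\Omega,\qquad \Psi^{-1}=\Omega^{-1}\tilde{\mathbf F}, \tag{16}$$

$$\langle\Omega\rangle=\langle\mathbf P\rangle\supseteq\langle I_\sigma\otimes\boldsymbol\delta\rangle. \tag{17}$$

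*Proof.* Every monomial in the expansions of $F-p$ and $\tilde F-q$ has total degree at most $d-2$. Hence

$$\mathbf F=z^d\big(p^\circ(1,T_1)+O(z^{-1})\big),\qquad \tilde{\mathbf F}=z^d\big(q^\circ(1,T_1)+O(z^{-1})\big).$$

For the same reason, $\delta$ has total degree $h$ and $\boldsymbol\delta=z^h(\varphi(T_1)+O(z^{-1}))$. All three leading coefficients are invertible, since the product of the diagonal blocks of $p^\circ(1,T_1)$ and $q^\circ(1,T_1)$ is $\varphi(T_1)$.

The matrix $\Omega$ is polynomial by Lemma 2.3, and $\Psi=I+O(z^{-1})$. This proves the claims about degrees. Formula (16) follows from $\tilde{\mathbf F}^{-1}=\mathbf F\boldsymbol\Delta^{-1}$.

Multiplying the identity of Lemma 2.4 by $\tilde{\mathbf F}$ gives $\langle\mathbf P\rangle=\langle\Omega\rangle$. Finally, $\boldsymbol\Delta=\Omega\,(\Psi^{-1}\mathbf F)$ is a polynomial right multiple of $\Omega$. The matrix $I_\sigma\otimes\boldsymbol\delta$ is a polynomial right multiple of $\boldsymbol\Delta$, because $\delta I=\Delta\operatorname{adj}\Delta$. ∎

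Thus the only factor in (16) that is not given by an explicit formula is $\Omega$. It has $\tilde O(dn^2)$ coefficients, and (17) describes its module without reference to $K^{-1}$.

## 3 A structure exploiting direct method

### 3.1 Tools for polynomial matrices

Besides fast polynomial arithmetic and dense linear algebra, we use the following published results.

- **(T1)** The Frobenius form of an $n\times n$ matrix, together with a transformation matrix, costs $\tilde O(n^\omega)$ [21]. So does a Krylov matrix $(v,Av,\dots,A^{\ell}v)$ with $\ell=O(n)$ [9].
- **(T2)** Let $D$ be a nonsingular $k\times k$ polynomial matrix of degree $e\ge1$. Its Smith form can be computed by a Las Vegas algorithm at cost $\tilde O(k^\omega e)$. If $D(0)$ is invertible and $Y$ has $m$ columns, then $D^{-1}Y\bmod z^\ell$ costs $\tilde O(k^\omega e+k^{\omega-1}m(\ell+e))$ [22].
- **(T3)** Suppose that the column degrees of an $a\times b$ polynomial matrix, with $a\le b=O(a)$, sum to at most $\xi$. A kernel basis whose column degrees sum to at most $\xi$ can be computed at cost $\tilde O(b^\omega+b^{\omega-1}\xi)$ [26, Theorems 3.4 and 4.1]; see also [11, Theorem 2.5].
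- **(T4)** If $Y$ is an $a\times b$ polynomial matrix of degree $e\ge1$, with $a\le b$, then a column reduced basis of $\langle Y\rangle$ costs $\tilde O(b^\omega e)$ [25, 15].

A basis is *column reduced* if the leading coefficient vectors of its columns are linearly independent. Two such bases of one module have the same column degrees, up to order. When the leading coefficient of $D$ is invertible, (T2) applies to expansions at infinity through the change of variable $z\mapsto1/z$.

**Observation 3.1.** *The data of Section 2.3 that depend only on $A$ and $N$ can be computed at cost $\tilde O(dn^\omega)$.*

- The matrices $G'$ and $H'$ come from (T1), the matrix $Q$ from (T3), and $S$ from a linear system with a Krylov matrix.
- Each system in (13) has $O(d^2)=O(n)$ unknowns and is formed by $O(d)$ matrix products.
- The first $O(n)$ terms of $HRN^lG$ and $HN^lRG$, for all $l<d$, are entries of products of Krylov matrices. From them, $\tilde O(d^2)$ series multiplications give $O(n)$ terms of each $y$-coefficient of $F$, $\tilde F$ and $E$.
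- Since $\Delta$ and $P$ are polynomials of degree $O(n)$, these truncated expansions determine them exactly. Then $\delta$ follows by evaluation and interpolation.

### 3.2 Computing the polynomial factor

We cannot apply (T4) to $\mathbf P$, since its degree may be of order $n$. We shall instead find generators of $\langle\mathbf P\rangle$ of degree at most $h$, without forming $\mathbf P$. The first step uses Giesbrecht's idea of evaluating a polynomial at a matrix through the Frobenius form [6].

**Lemma 3.2.** *Let $f\in\mathbb F[z,y]$ satisfy $\deg_yf\le h$ and $\deg_zf<th$. Let $W\in\mathbb F^{n\times k}$, where $tk=O(n)$. Then $\mathbf fW$ can be computed at cost $\tilde O(dn^\omega)$.*

*Proof.* Write $f=\sum_{j<t}z^{jh}f_j$ with $\deg_zf_j<h$. Each $\mathbf f_jW$ has degree less than $2h$, so it is determined by its values at $2h$ points $\zeta$.

At each point, bring $T(\zeta)$ to Frobenius form and transform $W$ accordingly. In this basis, applying $f_j(\zeta,T(\zeta))$ to a vector amounts to reducing $f_j(\zeta,y)$ successively modulo the invariant factors and doing one modular multiplication per block. This costs $\tilde O(n+h)$. There are $tk=O(n)$ resulting vectors, and one matrix product transforms them back.

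Each point therefore costs $\tilde O(n^\omega)$. Specializing the $f_j$ and interpolating cost $\tilde O(nh^2+n^2h)$ in total. Since $h=\tilde O(d)$ and $d^2\le2n$, the claim follows. ∎

In particular, $\boldsymbol\Delta$ and $\boldsymbol\delta$ can be formed explicitly. Lemma 3.2 also allows a high degree in $z$ when there are few columns. The next result arranges that the high-degree part of a polynomial has to be applied to only a few columns. The use of random vectors to capture the largest invariant factors is familiar from Smith form algorithms [5, 22].

**Proposition 3.3.** *Assume that $\varphi(T_1)$ is invertible. Let $r\in\mathbb F[z,y]^\sigma$ satisfy $\deg_zr\le3n$ and $\deg_yr\le h$. With generic choices, and at expected cost $\tilde O(dn^\omega)$, one can compute a polynomial matrix $Y$ with at most $2n$ columns and degree less than $h$ such that*

$$\langle Y\rangle+\langle I_\sigma\otimes\boldsymbol\delta\rangle=\langle\mathbf r\rangle+\langle I_\sigma\otimes\boldsymbol\delta\rangle .$$

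*Proof.* Use (T2) to compute the invariant factors $\mu_1,\dots,\mu_n$ of $\boldsymbol\delta$, ordered so that $\mu_{k+1}$ divides $\mu_k$. Their degrees sum to $nh$, so $\deg\mu_k\le nh/k$. Put

$$L=\lfloor\log_2n\rfloor,\qquad k_i=\lfloor n/2^i\rfloor\quad(0\le i\le L),\qquad \nu_i=\mu_{k_i+1}\quad(1\le i\le L).$$

Then $\deg\nu_i\le2^ih$. Let $W_0=I$, and choose $W_i\in\mathbb F^{n\times k_i}$ generically for $1\le i\le L$.

*Step 1: few columns generate the multiples of $\nu_i$.* We claim that

$$\nu_i\,\mathbb F[z]^n\subseteq\langle W_i\rangle+\langle\boldsymbol\delta\rangle. \tag{18}$$

Write $\boldsymbol\delta=V_1\Sigma V_2$, with $V_1,V_2$ unimodular and $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_n)$. These multipliers are used only in the proof. Consider the square matrix

$$V=(V_1^{-1}W_i,\ e_{k_i+1},\dots,e_n),$$

where the $e_j$ are unit vectors. At each of the at most $nh$ roots of $\mu_1$, the value of $\det V$ is a nonzero polynomial of degree $k_i$ in the entries of $W_i$. So, generically, $\det V$ is coprime to $\mu_1$, and then $\mathbb F[z]^n=\langle V\rangle+\mu_1\mathbb F[z]^n$.

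Multiply this identity by $\nu_i$. The module $\langle\Sigma\rangle$ contains $\mu_1\mathbb F[z]^n$, and it contains $\nu_ie_j$ for $j>k_i$. Hence $\nu_i\mathbb F[z]^n\subseteq\langle V_1^{-1}W_i\rangle+\langle\Sigma\rangle$. Applying $V_1$ gives (18).

*Step 2: splitting $r$.* Successive division in the variable $z$ gives

$$r=r_0+\nu_1r_1+\nu_1\nu_2r_2+\dots+\nu_1\cdots\nu_Lr_L,$$

with $\deg_zr_i<\deg\nu_{i+1}$ for $i<L$ and $\deg_zr_L\le3n$. Thus $\deg_zr_i=O(2^ih)$ and $\deg_yr_i\le h$ for every $i$. Since $2^ik_i\le n$, Lemma 3.2 computes all the products $\mathbf r_iW_i$ at cost $\tilde O(dn^\omega)$.

*Step 3: a kernel problem.* Consider the homogeneous system

$$\nu_iW_{i-1}a_{i-1}=W_ia_i+\boldsymbol\delta b_i\quad(1\le i\le L),\qquad w=\sum_{i=0}^L\mathbf r_iW_ia_i, \tag{19}$$

in the unknowns $a_i\in\mathbb F[z]^{k_i}$, $b_i\in\mathbb F[z]^n$ and $w\in\mathbb F[z]^{\sigma n}$. By (18), every $a_0$ extends to a solution.

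In any solution, induction gives $W_ia_i\equiv\nu_1\cdots\nu_i\,a_0$ modulo $\langle\boldsymbol\delta\rangle$. Because $\delta$ is scalar, $\mathbf r_i\boldsymbol\delta=(I_\sigma\otimes\boldsymbol\delta)\mathbf r_i$. Therefore

$$w\equiv\mathbf ra_0\pmod{\langle I_\sigma\otimes\boldsymbol\delta\rangle}.$$

So the $w$-components of a kernel basis of (19) generate $\langle\mathbf r\rangle$ modulo $\langle I_\sigma\otimes\boldsymbol\delta\rangle$.

*Step 4: the cost.* The matrix of (19) has $(L+\sigma)n$ rows and full row rank. It has at most $(L+\sigma+2)n$ columns. Those belonging to $a_i$ have degree $O(2^ih)$, and those belonging to the $b_i$ and to $w$ have degree at most $h$. The column degrees therefore sum to $O(nhL)$. By (T3), a kernel basis with at most $2n$ columns and the same bound on the degree sum costs $\tilde O(dn^\omega)$.

Let $Y$ consist of the remainders of its $w$-components on left division by $I_\sigma\otimes\boldsymbol\delta$. The quotients are $[(I_\sigma\otimes\boldsymbol\delta)^{-1}w]_+$. To compute them, group the columns by degree between consecutive powers of two and apply (T2) to each group. To multiply back, cut the quotients into $\tilde O(n)$ pieces of degree less than $h$. Both operations cost $\tilde O(dn^\omega)$. ∎

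**Corollary 3.4.** *If $\varphi(T_1)$ is invertible, then $\Omega$ can be computed, with generic choices, at expected cost $\tilde O(dn^\omega)$.*

*Proof.* Apply Proposition 3.3 to each of the $2\sigma$ columns of $P$. By (17), the results and $I_\sigma\otimes\boldsymbol\delta$ together form $\tilde O(n)$ generators of $\langle\Omega\rangle$, of degree at most $h$. Compute a column reduced basis $\Omega'$ by (T4).

The matrix $\Omega$ is column reduced with all degrees equal to $d$, so the same holds for $\Omega'$. Then $\Omega^{-1}\Omega'$ is unimodular and bounded at infinity, hence constant. If $\Omega'_d$ is the leading coefficient of $\Omega'$, it follows that $\Omega=\Omega'\,(\Omega'_d)^{-1}q^\circ(1,T_1)$. ∎

### 3.3 Recovering the solution

**Proposition 3.5.** *Assume that $\varphi(T_1)$ is invertible and that $\Omega$ is known. Each of the following tasks costs $\tilde O(dn^\omega)$:*

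1. *computing $O(n)$ leading terms of the product of $\Psi$ or $\Psi^{-1}$ with a column or row vector of series;*
2. *solving $Kx=c$ for a given $c$;*
3. *computing $\Theta:=(I\otimes\tilde Z)K^{-1}(I\otimes Z)$ for given $Z\in\mathbb F^{n\times g}$ and $\tilde Z\in\mathbb F^{g\times n}$.*

*Proof.* (1) Apply the factors in (16) one at a time. Each is a power of $z$ times a series in $1/z$ with invertible constant term, so no relative precision is lost. Multiplication by $\Omega$ takes $d+1$ matrix products. Multiplication by $\Omega^{-1}$ or $\boldsymbol\Delta^{-1}$ is covered by (T2).

For $\mathbf F=\sum_{j\le d}F_j(z)\otimes T(z)^j$, apply $I_\sigma\otimes T(z)$ to the vector $d$ times in succession. Each application takes two matrix products. Then multiply the $j$th result by $F_j(z)\otimes I$, at cost $\tilde O(n^2)$, and sum. The matrix $\tilde{\mathbf F}$ is treated in the same way. Row vectors are handled by transposition.

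(2) Let $\mathcal C=(G,AG,\dots,A^{n-1}G)$, and let $\mathcal O$ be the matrix with block rows $HA^i$, $0\le i<n$. A right inverse of $\mathcal C$ gives a polynomial vector $a$ of degree less than $n$ with $\iota(a)=c$. By (10) and part (1) we obtain the first $n$ coefficients of $\mathbf{HR}x$, which form the vector $(\mathcal O\otimes I)x$. A left inverse of $\mathcal O$ recovers $x$.

(3) Write $\Psi=\sum_i\Psi_iz^{-i}$ and $\Psi^{-1}=\sum_j\Phi_jz^{-j}$. By part (1), applied to $\sigma g$ rows and $\sigma g$ columns, we obtain

$$\alpha_i=(I_\sigma\otimes\tilde Z)\Psi_i,\qquad \beta_j=\Phi_j(I_\sigma\otimes Z),\qquad i,j\le2n.$$

A single product of matrices of size $\tilde O(n)$ gives all the blocks $\alpha_i\beta_j$. Put $\Theta_{ij}=(HA^i\otimes I_g)\,\Theta\,(A^jG\otimes I_g)$. Comparison of coefficients in (7) shows that

$$\Theta_{i0}=-\alpha_{i+1}\beta_0,\qquad \Theta_{i,j+1}=\Theta_{i+1,j}-\alpha_{i+1}\beta_{j+1}.$$

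This recurrence yields all $\Theta_{ij}$ with $i,j<n$, at cost $\tilde O(n^2)$. They are the blocks of $(\mathcal O\otimes I_g)\Theta(\mathcal C\otimes I_g)$, from which the one-sided inverses recover $\Theta$. ∎

It remains to remove the hypothesis on $\varphi(T_1)$. This is the only place where the multiplicities of $B$ matter.

**Lemma 3.6.** *Let $Z\in\mathbb F^{n\times g}$ and $\tilde Z\in\mathbb F^{g\times n}$ be generic. Put $T_1^*=T_1+Z\tilde Z$, and let $K_*$ be the matrix (3) with $T_1^*$ in place of $T_1$. Then $K_*$ and $\varphi(T_1^*)$ are invertible. With $\Theta=(I\otimes\tilde Z)K_*^{-1}(I\otimes Z)$, the solution of $Kx=c$ is*

$$x=K_*^{-1}\big(c-(A\otimes Z)t\big),\qquad t=\big(I+\Theta(A\otimes I_g)\big)^{-1}(I\otimes\tilde Z)K_*^{-1}c. \tag{20}$$

*Proof.* Both $\det K_*$ and $\det\varphi(T_1^*)$ are polynomials of degree $n^{O(1)}$ in the entries of $Z$ and $\tilde Z$. The first is nonzero at $Z=0$.

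For the second, choose $\tau\in\mathbb F$ with $\varphi(\tau)\ne0$. The Frobenius form of $T_1$ has at most $g$ companion blocks. By changing one column in each block, we can make $\tau$ its only eigenvalue. This change has rank at most $g$ and makes $\varphi(T_1^*)$ invertible. So the second polynomial is also nonzero.

Since $K=K_*+(A\otimes Z)(I\otimes\tilde Z)$, we have $\det K=\det K_*\cdot\det(I+\Theta(A\otimes I_g))$. The inverse in (20) therefore exists, and (20) is the Sherman–Morrison–Woodbury formula. ∎

### 3.4 The algorithm and its cost

> **Algorithm 1.** Direct method for (1) under assumption (2).
>
> 1. Transform (1) into (3) with a random $\Gamma$, and compute $G,H$ satisfying (4).
> 2. Try $d=1,2,4,\dots$, capped at $\lfloor\sqrt{2n}\rfloor$, until an admissible value is found.
> 3. Compute the expansions of $F,\tilde F$ and the polynomials $\Delta,\delta,P$ from (12)–(15).
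> 4. Choose random $Z,\tilde Z$ and replace $T_1$ by $T_1+Z\tilde Z$.
> 5. Compute $\Omega$ for the modified matrix $K_*$ by Corollary 3.4.
> 6. Evaluate (20) by Proposition 3.5.
> 7. Return the result if it satisfies (1). Otherwise start again.

*Proof of Theorem 1.1.* Suppose that $\Gamma$, the pair $(Z,\tilde Z)$ and the matrices $W_i$ are generic. The same $W_i$ can serve for all columns of $P$.

Steps 1–3 cost $\tilde O(dn^\omega)$ by Lemma 2.1 and Observation 3.1. The output of Step 3 does not depend on $T_1$, so it remains valid after Step 4. By Lemma 3.6, Corollary 3.4 and Proposition 3.5 apply to $K_*$. Step 6 requires $\Theta$, two solves with $K_*$, and one dense system of order $gn$. Thus the solution is found at expected cost $\tilde O(dn^\omega)$, and $d\le\sqrt{2n}$ by Observation 2.5.

We abort an attempt if a required inverse does not exist, or if the operation count exceeds a fixed multiple of this bound. By the Schwartz–Zippel lemma and Markov's inequality, each attempt succeeds with probability at least $1/2$. The check in Step 7 costs $O(n^\omega)$ and excludes incorrect output. ∎

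For Theorem 1.2 we must separate the eigenvalues of $A$ without increasing the rank of the commutator. We use the classical device of perturbing $A$ by a matrix that commutes with $N$.

*Proof of Theorem 1.2.* Compute a Frobenius form $N=V\operatorname{diag}(N_1,\dots,N_k)V^{-1}$. With $\beta=1+\|N\|_F^2$, put

$$J_A=V\operatorname{diag}(N_1+3\beta I,\ N_2+6\beta I,\ \dots,\ N_k+3k\beta I)V^{-1}.$$

This matrix commutes with $N$. The eigenvalues of $N$ have modulus less than $\beta$, so the shifted blocks have disjoint spectra, and $\operatorname{gm}(J_A)=1$. Let $J_B$ be the nilpotent Jordan block of order $n$, and set

$$A_\varepsilon=A+\theta J_A,\qquad B_\varepsilon=B+\theta J_B.$$

Then $[A_\varepsilon,N]=[A,N]$ for every $\theta$.

If $v$ is a cyclic vector of $J_A$, then $\det(v,A_\varepsilon v,\dots,A_\varepsilon^{n-1}v)$ is a polynomial in $\theta$ of degree exactly $n(n-1)/2$. The same argument applies to $B_\varepsilon$. The determinant of the perturbed equation has degree at most $n^2$ in $\theta$ and is nonzero at $\theta=0$. So, for all but at most $2n^2$ values of $\theta$, the perturbed equation is uniquely solvable and satisfies (2) with $g=1$.

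Choose $\theta$ at random among $8n^2$ distinct values that are small enough for both perturbations to have norm at most $\varepsilon$. Run one attempt of Algorithm 1 with $g=1$, and repeat with a new $\theta$ if it fails. The expected number of attempts is bounded by a constant. ∎

## 4 Examples

### 4.1 Coefficients close to an algebraic curve

Algorithm 1 is faster when a small $d$ is admissible. The following condition is sufficient.

**Proposition 4.1.** *Let (1) be uniquely solvable and satisfy (2) with bounded $s$ and $g$. Suppose that $\sum_{i,j}f_{ij}A^iN^j$ has bounded rank for some nonzero polynomial $f=\sum_{i,j}f_{ij}z^iy^j$ of bounded degree. Then Algorithm 1 has expected cost $\tilde O(n^\omega)$.*

*Proof.* We use the notation of Lemma 2.1, and write $Y\sim Y'$ if $Y-Y'$ has bounded rank. This relation is preserved by sums and products of bounded length. The matrices $A$, $N$ and $A_0'^{-1}$ commute up to $\sim$.

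Homogenize $f$, change variables by $\Gamma^{-1}$, and dehomogenize. This gives a nonzero polynomial $f'$ with

$$f'(A',N')\sim A_0'^{-\deg f}f(A,N)\sim0,$$

whichever order of factors is used in the monomials.

Order the factors with $A'$ on the left, and let $k$ be the rank of $f'(A',N')$. For any vector $v$, the $k+1$ vectors $f'(A',N')N'^jv$, $0\le j\le k$, are linearly dependent. So each column of $G$ satisfies a relation as in (13), with a nonzero polynomial $f'(z,y)\psi(y)$ of bounded degree. The rows of $H$ are treated with the opposite order. Hence a bounded $d$ is admissible, and the cost $\tilde O(dn^\omega)$ is $\tilde O(n^\omega)$. ∎

The proposition applies to all three test problems of [7, Section 4], for any right-hand side, whenever they are uniquely solvable.

- In the MIMO problem, $A=\operatorname{tridiag}(2,-5,2)$, $N_1=\operatorname{tridiag}(3,0,-3)$ and $N_2=I-N_1$. Collecting terms gives (1) with $N=N_1$, $B=A+\gamma^2N_2$ and $M=\gamma^2(N_1-N_2)$. Here $s=2$ and $g=1$, and $(A+5I)^2/4-N^2/9-4I$ has rank two. The real parameter $\gamma$ need not be small.
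- In the low-rank problem, $A=B$ is unreduced tridiagonal and $N$ has rank one. We take $f=y$.
- In the Helmholtz problem, $s\le4$, $g\le2$ and $N^2=N$. We take $f=y^2-y$.

### 4.2 Dense coefficients

Theorem 1.1 requires no such curve. In the next two examples $M$ is arbitrary and $B$ is any matrix with bounded $\operatorname{gm}(B)$, subject to unique solvability.

If $A$ is an unreduced tridiagonal Toeplitz matrix and $N$ is any Toeplitz matrix, then $\operatorname{gm}(A)=1$ and $\operatorname{rank}[A,N]\le4$. Such pairs arise when a second-order difference operator is combined with a convolution or a fractional derivative.

Next, consider the parametric system $(B+tI+w(t)M)x(t)=c(t)$, where $w$ is any bounded measurable function. A Galerkin discretization in orthonormal polynomials $\pi_0,\dots,\pi_{n-1}$ for a measure $\mu$ leads to (1). The matrix $A$ is the Jacobi matrix, so $\operatorname{gm}(A)=1$, and $N=\int w\,\pi\pi^T d\mu$ with $\pi=(\pi_0,\dots,\pi_{n-1})^T$. By the three-term recurrence, the symmetric matrix $\int tw\,\pi\pi^Td\mu$ differs from $AN$ only in its last row. Hence $\operatorname{rank}[A,N]\le2$, however irregular $w$ is.

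## 5 Conclusions and outlook

Under bounded geometric multiplicities, one commutator of bounded rank brings the arithmetic cost of solving a three-term Sylvester equation exactly down to $\tilde O(n^{\omega+1/2})$. For real data the same cost gives any prescribed backward error without the multiplicity assumption. Low-rank commutation is therefore useful even when the solution has no good low-rank approximation and the Neumann series diverges.

These are complexity results. The exponent is below three only with matrix multiplication algorithms for which $\omega<2.5$. We have not implemented the method, and we make no claim about floating-point stability or bit complexity. For very large problems with low-rank solutions, projection methods such as [7] remain the natural choice.

Several questions are left open. The exact algorithm uses the multiplicity bounds only in (4) and in Lemma 3.6, and it may be possible to remove them. It is also not known whether the cost $\tilde O(n^\omega)$ of Proposition 4.1 holds in general. Finally, the method does not treat equations with several independent terms $N_iXM_i^T$, because the substitution $y\mapsto T(z)$ eliminates only one variable.
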